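\documentclass[12pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\setR}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\vb}{\mathrm{vb}}

\title{An Elementary Proof of Vector Balancing for Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heck, Reis and Rothvoss proved that any vectors in a zonotope
$K \subseteq \setR^d$ have a signed sum in
$O(\sqrt{d}\log\log\log d) \cdot K$, and that the signs can be found in
randomized polynomial time. Reis later improved the bound to the optimal
$O(\sqrt{d})$ using several deep results from convex geometry.
We give a short, self-contained proof of the bound $100\sqrt{d}$ that needs
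only linear algebra and one-variable calculus. When the segments of $K$ and
the vectors are given as rational input, it finds the signs in deterministic
polynomial time. The main step is a dimension count: in a discrepancy walk,
the cost of freezing the coefficient of a segment is proportional to the
Lewis weight of that segment.
\end{abstract}

\section{Introduction}

A basic task in \emph{discrepancy theory} is to attach signs to given vectors
so that their sum is short. For a symmetric compact convex set
$K \subseteq \setR^d$, the \emph{vector balancing constant} $\vb(K,K)$ is the
least $r$ such that every finite sequence $v_1,\ldots,v_n \in K$ admits a
coloring $x \in \{-1,1\}^n$ with $\sum_{j=1}^n x_jv_j \in rK$.
For the cube $B_\infty^d = [-1,1]^d$, Spencer's Theorem~\cite{Spe85} shows
that this constant has order $\sqrt{d}$.

A \emph{zonotope} is a set
\[
  K = A^\top B_\infty^m
    = \Big\{ \sum_{i=1}^m y_iA_i : y \in [-1,1]^m \Big\},
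\]
where the rows $A_1,\ldots,A_m$ of $A \in \setR^{m \times d}$ describe its
\emph{segments}. Schechtman asked whether Spencer's bound holds for every
zonotope. The difficulty is that $m$ may be much larger than $d$. Applying
Spencer's Theorem to the coefficient vectors $y$ gives only
$O(\sqrt{d\log(2m/d)})$. Two lines of work address this loss.

\paragraph{Measure bounds and partial colorings.}
The main theorem of Heck, Reis and Rothvoss~\cite{HRR22} is the bound
$\vb(K,K) = O(\sqrt{d}\log\log\log d)$, with a randomized polynomial time
algorithm. They bound the Gaussian measure of sections of $K$ using the
Kadison--Singer theorem, and combine this with Talagrand's
sparsification~\cite{Tal90}, partial colorings and Spencer's Theorem.
Reis~\cite{Rei26} then answered Schechtman's question, also algorithmically,
and obtained the finer bound $O(\sqrt{n\log(2d/n)})$ for $n \le d$ vectors.
His proof estimates volumes of quotients of sections of the $\ell_1$-ball.
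It uses Gordon's escape theorem, Carl's inequality, $2$-summing norms, the
Bourgain--Milman inequality and the randomized partial coloring theorem
of~\cite{RR22}.

\paragraph{Sparsification.}
Reis and Rothvoss~\cite{RR26} proved that every zonotope is within a constant
factor of one with $O(d)$ segments; see Dai and Kosov~\cite{DK26} for another
proof. Together with Spencer's Theorem this again gives
$\vb(K,K) = O(\sqrt{d})$. The construction in~\cite{RR26} rests on volume
estimates and partial colorings, and its running time is exponential in $m$.

\subsection{Our contributions}

We give a direct proof of the following theorem, which contains the main
theorem of~\cite{HRR22}, including its algorithmic part.

\begin{theorem}\label{thm:main}
Every zonotope $K = A^\top B_\infty^m \subseteq \setR^d$ satisfies
$\vb(K,K) \le 100\sqrt{d}$. Moreover, given rational $A$ and rational
$v_1,\ldots,v_n \in K$, a deterministic polynomial time algorithm finds
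$x \in \{-1,1\}^n$ with $\sum_{j=1}^n x_jv_j \in 100\sqrt{d} \cdot K$.
\end{theorem}

The order $\sqrt{d}$ is due to Reis~\cite{Rei26}, and we do not reprove his
refinement for $n<d$. Our contribution is the proof. It uses none of the
theorems above, and it needs no measure estimates, sparsification or partial
coloring phases.

We move a fractional coloring $x$ towards a vertex of the cube. Along with it
we keep coefficients $y \in (-1,1)^m$ that express $\sum_j x_jv_j$, suitably
scaled, in terms of the segments. A coefficient that comes close to $\pm1$ is
\emph{frozen} for the next step. For the cube, each frozen coefficient costs
one linear constraint on the direction of $x$. When $m \gg d$ we cannot afford
that price. But then $y$ is far from unique, and the other segments can take
over the work of the frozen ones. Weights on the segments make this
quantitative. For $S \subseteq [m]$ we write $w(S) := \sum_{i \in S} w_i$.

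\begin{definition}
Let $A \in \setR^{m \times d}$ have rank $d$. For $w \in \setR^m_{>0}$ put
$M_w := \sum_{i=1}^m \frac{1}{w_i}A_iA_i^\top$. We call $w$
\emph{admissible} if
\begin{equation}\label{eq:adm}
  |\langle A_i,z\rangle| \le w_i \sqrt{z^\top M_w z}
  \qquad \text{for all } i \in [m] \text{ and } z \in \setR^d.
\end{equation}
\end{definition}

These are upper approximations of the Lewis weights~\cite{Lew78,CP15}, and
their total can always be made at most $2d$ (Lemma~\ref{lem:weights}).
Our key statement says that freezing a set $S$ costs only $2w(S)$ out of $k$
available dimensions, however large $|S|$ is.

\begin{theorem}\label{thm:freeze}
Let $A \in \setR^{m \times d}$ have rank $d$ and let $w$ be admissible.
For any $k \ge 1$, $U \in [-1,1]^{m \times k}$ and $S \subseteq [m]$ there is a
list of $k$ pairs $(X,Y) \in \setR^k \times \setR^m$ such that:
\begin{enumerate}
\item[(i)] Every pair satisfies $A^\top UX = A^\top Y$ and
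  $\|Y\|_\infty \le \sqrt{2k}$, and $Y_i = 0$ for all $i \in S$.
\item[(ii)] A uniformly random pair from the list satisfies
  \[
    \E[Y_i^2] \le 2 \quad \text{for all } i \in [m]
    \qquad\text{and}\qquad
    \E\big[\|X\|_2^2\big] \ge 1 - \frac{2w(S)}{k}.
  \]
\end{enumerate}
\end{theorem}

With Theorem~\ref{thm:freeze} in hand, we can argue as for a cube of dimension
$O(d)$, and that part of the proof adapts known ideas. Discrepancy walks go
back to Bansal~\cite{Ban10}. Lovett and Meka~\cite{LM12} walk in the subspace
left by the frozen constraints, and Levy, Ramadas and Rothvoss~\cite{LRR17}
choose the direction deterministically with a potential. Our potential is
modeled on the single-phase proofs of Spencer's Theorem by Bansal, Laddha and
Vempala~\cite{BLV22}, who use inverse powers of slacks, and by Pesenti and
Vladu~\cite{PV22}. Lewis weights already serve to normalize the zonotope in
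both~\cite{HRR22} and~\cite{Rei26}.

\section{Preliminaries}

\paragraph{Fractional colorings.}
A coordinate of $x \in [-1,1]^n$ is \emph{fractional} if $|x_j|<1$.
The following observation is standard, see e.g.~\cite{LSV86}.

\begin{lemma}\label{lem:vertex}
For $V \in \setR^{d \times n}$, any vertex of the polytope
$\{x \in [-1,1]^n : Vx = 0\}$ has at most $d$ fractional coordinates.
\end{lemma}
\begin{proof}
Otherwise some nonzero vector in $\ker V$ is supported on the fractional
coordinates, and we can move along it in both directions.
\end{proof}

\paragraph{Lewis weights.}
We construct the weights by a variant of the iteration of Cohen and
Peng~\cite{CP15}, with an arithmetic mean in place of their geometric mean.

\begin{lemma}\label{lem:weights}
Every $A \in \setR^{m \times d}$ of rank $d$ has admissible weights with
$w([m]) \le 2d$.
\end{lemma}
\begin{proof}
Put $\tau_i := \frac{1}{w_i}A_i^\top M_w^{-1}A_i$, so that
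$\sum_i \tau_i = \mathrm{Tr}[M_w^{-1}M_w] = d$. The maximum of
$\langle A_i,z\rangle^2/z^\top M_wz$ over $z \ne 0$ is $A_i^\top M_w^{-1}A_i$.
Hence $w$ is admissible if and only if $\tau_i \le w_i$ for all $i$.

The all-ones vector clearly satisfies~\eqref{eq:adm}. If $w$ is admissible,
then so is $w' := (w+\tau)/2$. Indeed, $0 < w' \le w$ gives
$M_{w'} \succeq M_w$, and therefore
\[
  A_i^\top M_{w'}^{-1}A_i \le A_i^\top M_w^{-1}A_i = w_i\tau_i \le (w_i')^2.
\]
This update halves $w([m])-d$. After $\lceil \log_2 m\rceil$ updates we have
$w([m]) \le d+1 \le 2d$.
\end{proof}

\section{Freezing segments of a zonotope}

The obvious way to follow a direction $X$ is to change the $i$th coefficient
by $\langle U_i,X\rangle$, where $U_i$ is the $i$th row of $U$. We add a
correction that depends on an auxiliary vector $Z \in \setR^d$. Asking the
correction to replace the segments in $S$ imposes $d$ equations, and the $d$
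new variables pay for them. It then remains to see that $Z$ takes up little
of the length of $(X,Z)$.

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
Write $M := M_w$. On $\setR^k \times \setR^d$ consider the Euclidean norm and
the linear forms
\[
  \|(X,Z)\|^2 := \|X\|_2^2 + \frac{1}{k}Z^\top MZ,
  \qquad
  f_i(X,Z) := \langle U_i,X\rangle + \frac{\langle A_i,Z\rangle}{w_i}.
\]
By $\|U_i\|_2 \le \sqrt{k}$ and~\eqref{eq:adm}, each form has norm at most
$\sqrt{2k}$:
\begin{equation}\label{eq:norm}
  |f_i(X,Z)| \le \sqrt{k}\,\|X\|_2 + \sqrt{Z^\top MZ}
  \le \sqrt{2k}\,\|(X,Z)\|.
\end{equation}
We abbreviate $f_i = f_i(X,Z)$. The subspace
\[
  H := \Big\{ (X,Z) : MZ = \sum_{i \in S} f_iA_i \Big\}
\]
is cut out by $d$ equations, so it contains $k$ orthonormal vectors.
To each of these vectors $(X,Z)$ we associate the pair $(X,Y)$ with $Y_i := 0$
for $i \in S$ and $Y_i := f_i$ for $i \notin S$.

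For (i), the definitions of $f_i$ and $M$ give
$\sum_{i=1}^m f_iA_i = A^\top UX + MZ$. Subtracting the equation of $H$
leaves $A^\top Y = A^\top UX$. The bound on $\|Y\|_\infty$ follows
from~\eqref{eq:norm}.

For (ii), Bessel's inequality and~\eqref{eq:norm} show that the sum of $f_i^2$
over the $k$ orthonormal vectors is at most $2k$. Thus
$\E[Y_i^2] \le \E[f_i^2] \le 2$ for every $i$. Next, take the inner product of
the equation of $H$ with $Z$. By Cauchy--Schwarz,
\[
  Z^\top MZ = \sum_{i \in S} f_i\langle A_i,Z\rangle
  \le \Big(\sum_{i \in S} w_if_i^2\Big)^{1/2}\big(Z^\top MZ\big)^{1/2},
\]
that is, $Z^\top MZ \le \sum_{i \in S} w_if_i^2$. Consequently
\[
  \E\big[\|X\|_2^2\big] = 1 - \frac{1}{k}\E\big[Z^\top MZ\big]
  \ge 1 - \frac{2w(S)}{k}. \qedhere
\]
\end{proof}

Representing a vector by linear coefficients, as we do for $MZ$, is also the
starting point of~\cite[Section~3.1]{HRR22}. The last Cauchy--Schwarz step is
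familiar from proofs of the reverse Brascamp--Lieb inequality~\cite{Bar98}.

\section{The vector balancing constant $\vb(K,K)$}

Let $K = A^\top B_\infty^m$ and $v_1,\ldots,v_n \in K$. We may assume that $A$
has rank $d \ge 1$. Otherwise we keep only a maximal independent set of
columns of $A$, since the corresponding coordinates determine a point of the
span of $K$. Write $v_j = A^\top u_j$ with $u_j \in [-1,1]^m$, and let $V$ be
the matrix with columns $v_j$. Fix weights $w$ as in Lemma~\ref{lem:weights}
and a number $R \ge 90\sqrt{d}$.

For $x \in [-1,1]^n$ and $y \in (-1,1)^m$ define the potential
\begin{gather*}
  \Phi(x,y) := \sum_{i=1}^m w_i\,\varphi(y_i)
     + \sqrt{d\,\big(n-\|x\|_2^2\big)}, \\
  \text{where}\quad \varphi(t) := (1-t)^{-4} + (1+t)^{-4}.
\end{gather*}
The first term keeps $y$ inside the cube, and the second pushes $x$ towards a
vertex. We call $(x,y)$ \emph{good} if $x$ has at most $d$ fractional
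coordinates and $\Phi(x,y) \le 5d$.

\subsection{One step of the walk}

As long as $x$ has a fractional coordinate, Theorem~\ref{thm:freeze} provides
a direction in which $\Phi$ is strictly concave.

\begin{lemma}\label{lem:step}
Let $(x,y)$ be good, and suppose that $x$ has $k \ge 1$ fractional
coordinates. Then there is a good pair $(x',y')$, in which $x'$ differs from
$x$ only in those coordinates, such that
\[
  V(x'-x) = R\,A^\top(y'-y)
  \qquad\text{and}\qquad
  \Phi(x',y') \le \Phi(x,y).
\]
Moreover, either $x'$ has fewer than $k$ fractional coordinates, or
$\Phi(x',y') \le \Phi(x,y) - \frac18$.
\end{lemma}

\begin{proof}
Set $\delta := (\frac{k}{20d})^{1/4} < 1$ and freeze
$S := \{i : 1-|y_i| < \delta\}$. Every $i \in S$ has $\varphi(y_i) > 20d/k$,
so $\Phi(x,y) \le 5d$ implies $w(S) \le k/4$.

Apply Theorem~\ref{thm:freeze} to $S$ and the matrix whose columns are the
$u_j$ with $x_j$ fractional. Pad $X$ with zeros to a vector in $\setR^n$, so
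that $VX = A^\top Y$. We have $\E[\|X\|_2^2] \ge \frac12$ and
$\E[\sum_i w_i\varphi(y_i)Y_i^2] \le 10d$. Hence one of the $k$ pairs
satisfies
\begin{equation}\label{eq:choice}
  \|X\|_2^2 - \frac{1}{40d}\sum_{i=1}^m w_i\varphi(y_i)Y_i^2 \ge \frac14.
\end{equation}
We move along the line
\[
  x(s) := x + sX, \qquad y(s) := y + \frac{s}{R}\,Y,
  \qquad F(s) := \Phi\big(x(s),y(s)\big).
\]
Replacing $(X,Y)$ by $(-X,-Y)$ if necessary, we may assume $F'(0) \le 0$.
Let $s^*$ be the largest $s \in (0,1]$ with $x(s) \in [-1,1]^n$.
We bound the second derivatives of the two terms of $F$ on $[0,s^*)$.

\emph{The first term.} The coordinates in $S$ do not move. For $i \notin S$
and $s \in [0,1]$ we have $1 \pm y_i \ge \delta$ and
\[
  |y_i(s)-y_i| \le \frac{\sqrt{2k}}{90\sqrt{d}}
  = \frac{\sqrt{40}}{90}\,\delta^2 \le \frac{\delta}{10}.
\]
Thus $1 \pm y_i(s) \ge 0.9\,(1 \pm y_i)$, and in particular
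$y(s) \in (-1,1)^m$. Since $\varphi''(t) = 20(1-t)^{-6} + 20(1+t)^{-6}$ and
$0.9^{-6} < 2$, we get
\[
  \varphi''(y_i(s)) \le 40\,\delta^{-2}\varphi(y_i)
  \le 200\sqrt{d/k}\cdot\varphi(y_i).
\]
As $R^2 \ge 200 \cdot 40d$, it follows that
\[
  \frac{\mathrm{d}^2}{\mathrm{d}s^2}\sum_{i=1}^m w_i\varphi(y_i(s))
  \le \sqrt{\frac dk}\cdot\frac{1}{40d}\sum_{i=1}^m w_i\varphi(y_i)Y_i^2.
\]

\emph{The second term.} On $[0,s^*)$ the function
$D(s) := n-\|x(s)\|_2^2$ satisfies $0 < D \le k$ and $D'' = -2\|X\|_2^2$.
Since the square root is concave,
\[
  \frac{\mathrm{d}^2}{\mathrm{d}s^2}\sqrt{d \cdot D(s)}
  \le \frac{\sqrt{d}\cdot D''(s)}{2\sqrt{D(s)}}
  \le -\sqrt{\frac dk}\cdot\|X\|_2^2.
\]

Adding the two bounds and using~\eqref{eq:choice} and $k \le d$ gives
$F'' \le -\frac14$ on $[0,s^*)$. As $F$ is continuous on $[0,s^*]$ and
$F'(0) \le 0$, we conclude that
\[
  F(s^*) \le F(0) - \tfrac18 (s^*)^2.
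\]
Take $(x',y') := (x(s^*),y(s^*))$. Either $s^* = 1$, or a fractional
coordinate has reached $\pm1$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $R := 90\sqrt{d}$. Start with $y = 0$ and with a vertex $x$ as in
Lemma~\ref{lem:vertex}. Then $Vx = RA^\top y$, and the pair is good because
\[
  \Phi(x,0) \le 2w([m]) + \sqrt{d \cdot d} \le 5d.
\]
Apply Lemma~\ref{lem:step} as long as $x$ has a fractional coordinate.
At most $d$ steps reduce the number of such coordinates. Since $\Phi \ge 0$,
there are at most $40d$ other steps. Each step preserves $Vx = RA^\top y$, so
we end with $x \in \{-1,1\}^n$ and $y \in (-1,1)^m$ such that
\[
  \sum_{j=1}^n x_jv_j = R\,A^\top y \in 90\sqrt{d} \cdot K.
\]

This proof is an algorithm. The vectors $u_j$ and the initial vertex come from
linear programming, and the weights from $O(\log m)$ matrix inversions.
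Each of the at most $41d$ steps computes $k$ orthonormal vectors in $H$ and
tests~\eqref{eq:choice} for each of them. For rational input, routine rounding
keeps all numbers of polynomial length and raises the constant from $90$ to at
most $92$. The details are in Appendix~\ref{sec:bits}.
\end{proof}

\section{Open problems}

Theorem~\ref{thm:freeze} lets us treat a zonotope as if it had $O(d)$
segments, without ever constructing the sparsifier of~\cite{RR26}. It would be
interesting to know whether a similar walk can construct one.

\begin{question}
Given the segments of a zonotope $K \subseteq \setR^d$, can one compute in
polynomial time a zonotope $Q$ with $O(d)$ segments and
$Q \subseteq K \subseteq 2Q$?
\end{question}

We have not tried to optimize the constant in Theorem~\ref{thm:main}.

\begin{question}
Is $\vb(K,K) \le (1+o(1))\cdot\vb(B_\infty^d,B_\infty^d)$ for all zonotopes
$K \subseteq \setR^d$ as $d \to \infty$?
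\end{question}

\appendix

\section{Bit complexity}\label{sec:bits}

Suppose that $A$ and $v_1,\ldots,v_n$ are rational. Linear programming
(including finding a vertex), Gaussian elimination and Gram--Schmidt
orthogonalization without normalization take polynomial time on rational
data~\cite{GLS88}. It remains to avoid square roots and to stop the numbers
from growing between iterations.

\paragraph{The weights.}
In Lemma~\ref{lem:weights}, round each $w_i'$ up to a multiple of
$\frac{1}{4m}$. We still have $(w+\tau)/2 \le w' \le w$, which is all that the
proof of admissibility uses. The excess $e := w([m])-d$ now satisfies
$e' \le \frac e2 + \frac14$, so $e \le 1$ after $\lceil\log_2(2m)\rceil$
updates.

\paragraph{One step.}
Take $R := \lceil 90\sqrt{d}\,\rceil$. The set $S$ is given by the rational
test $(1-|y_i|)^4 < \frac{k}{20d}$. Gram--Schmidt yields $k$ rational
orthogonal vectors in $H$, so each pair $(X,Y)$ is a rational vector divided
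by $\sqrt{\rho}$ for some rational $\rho > 0$. Hence~\eqref{eq:choice} is a
rational test. The sign of $F'(0)$ is the sign of a number $a+b\sqrt{c}$ with
$a,b,c$ rational, and can be decided exactly. In the definition of $s^*$,
replace the upper limit $1$ by the number $\lambda \in (\frac12,1]$ for which
$\lambda/\sqrt{\rho}$ is a power of two. Then $(x',y')$ is rational, and a
step with $s^* = \lambda$ lowers $\Phi$ by at least $\frac{1}{32}$.
The walk therefore has at most $161d$ steps.

\paragraph{Between steps.}
Let $N := 161d(d+R)$. After each step, round the coordinates of $x$ away from
zero and those of $y$ towards zero, to multiples of $1/N$. This keeps $x$ in
the cube and leaves its $\pm1$ coordinates unchanged. It does not increase
$\Phi$, because $\varphi$ is even and increasing on $[0,1)$. So the pair stays
good and the bound on the number of steps still holds. At most $d$ coordinates
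of $x$ are rounded, so each rounding changes $Vx - RA^\top y$ by a vector in
$\frac{d+R}{N}K$. At the end $Vx - RA^\top y \in K$, and hence
$Vx \in (R+1)K \subseteq 92\sqrt{d} \cdot K$.

\end{document}
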